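# Deterministic Almost Sure Rates for Local Drift Estimation in Recurrent Scalar Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the recurrent scalar diffusions for which the pointwise error $e_T$ of a local polynomial drift estimator has an exact deterministic rate, meaning a nonrandom nondecreasing function $a$ with $\limsup a(T)|e_T|=1$ almost surely. The drift is smooth, the kernel is Lipschitz with compact support, and the bandwidth is a suitable power of the local time or of its mean. The path is observed continuously or on a sufficiently fine grid. Regular variation is not assumed.

An exact rate exists if and only if the speed measure, in natural scale, does not have positive increase. When it does, an integral test decides between the only two possible upper limits, zero and infinity.

We also give a necessary and sufficient series test for the law of the iterated logarithm normalized by expected local time. Every positive recurrent diffusion passes the test, and so do some null recurrent ones. For an explicit diffusion the law holds with the data-driven bandwidth and fails with the deterministic one, although their ratio tends to one in probability. The criteria also apply to the error in the ratio ergodic theorem for local times.

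## 1 Introduction.

Building on Bandi and Phillips [2], Moloche [14] studies local polynomial estimators for recurrent diffusions, with errors normalized by the local time $L_T$ at the point of estimation. He concludes, at the end of his Section 3, that an invariant probability is needed to pin down almost sure rates. There is good reason to expect this. Under null recurrence no deterministic function is almost surely equivalent to $L_T$, cf. Aaronson [1].

The estimation error, however, is not the local time. We ask for which diffusions the error itself has an exact deterministic almost sure rate. The dividing line turns out to lie strictly inside the null recurrent class.

Let $M(r)$ be the speed measure of the ball of radius $r$ in natural scale, and let $h(T)$ be the expected local time. Consider a bandwidth $L_T^{-\gamma}$ or $h(T)^{-\gamma}$. Under Assumptions 1–3 below, we obtain three results for the estimator of the drift.

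First, an exact nondecreasing rate exists if and only if
$$\liminf_{r\to\infty}M(Ar)/M(r)=1\quad\text{for every }A>1 .$$
Second, when this condition fails, every nondecreasing normalization gives an upper limit of zero or infinity, and an explicit integral decides which. Third, the law of the iterated logarithm holds with $h(T)$ in place of $L_T$ if and only if
$$\sum_{k\ge2}\frac{1-M(2^{k-1})/M(2^k)}{(\log k)^\kappa}<\infty .$$
Here $\kappa=1$ for the deterministic bandwidth and $\kappa=1/(1-\gamma)$ for the random one. The difference matters for the null recurrent process
$$dX_t=-\frac{X_t}{2(1+X_t^2)}\,dt+dB_t ,$$
which passes the test only with the random bandwidth. We also treat derivatives of the drift and ratios of local times. We do not treat estimators of the diffusion function.

The closest earlier work is of three kinds. Loukianova and Loukianov [13] obtain rates in probability for the Nadaraya–Watson estimator under general recurrence, with both types of bandwidth. Touati [16] proves a law of the iterated logarithm for Harris recurrent processes and applies it to estimators, but his normalization is random in the null recurrent case. Chen [4] finds deterministic almost sure upper envelopes for nonnegative additive functionals of Harris chains. An estimation error depends instead on how small such a functional can be, jointly with the noise. For independent data, the law of the iterated logarithm for kernel regression is due to Härdle [8].

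Several ideas in the proofs come from the theory of independent sums. Zero–infinity laws caused by single large jumps go back to Feller [6] and Fristedt [7]. Building a normalization along a sparse sequence of good times is a device of Rogozin and Heyde; see Kesten [9]. Klass and Teicher [10] found exact iterated logarithm laws for sums whose mean is barely infinite. To our knowledge, the criteria above and their dependence on the bandwidth rule are new.

Section 2 contains the assumptions, two results on local time, and the estimators. The main theorems are stated in section 3. Section 4 examines positive recurrence and its boundary, and section 5 collects the proofs.

## 2 Preliminaries.

Let $X$ be a weak solution of
$$dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$$
on an open interval $I$, with an arbitrary initial law. Fix $x\in I$ and an integer $p\ge0$. We normalize the scale function $s$ by $s(x)=0$ and $s'(x)=1/\sigma^2(x)$. The speed density $m=1/(s'\sigma^2)$ then satisfies $m(x)=1$.

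**Assumption 1.**

i. *$\mu\in\mathcal C^{p+1}(I)$, and $\sigma$ is continuous and positive.*

ii. *(Recurrence): $s(I)=\mathbb R$.*

Put
$$M(r)=\int_{|s(z)|\le r}m(z)dz,\qquad U(r)=rM(r),\qquad \theta_k=1-\frac{M(2^{k-1})}{M(2^k)}\quad(k\ge1).$$
Following [3], we say that $M$ has *positive increase* if $\liminf_{r\to\infty}M(Ar)/M(r)>1$ for some $A>1$.

Let $\overline L_X(T,z)$ be the jointly continuous occupation density of $X$, and write
$$L_T=\overline L_X(T,x),\qquad h(T)=E_xL_T,\qquad \tau_l=\inf\{T:L_T>l\}.$$
The process $Y=s(X)$ is a time-changed Brownian motion. Its semimartingale local time $\lambda_T$ satisfies $\overline L_X(T,z)=m(z)\lambda_T(s(z))$. If $\rho(y)dy$ is the image of $m(z)dz$ under $s$, then $dt=\rho(Y_t)d\langle Y\rangle_t$.

The first theorem separates the amount of information collected near $x$ from the noise that it carries.

**Theorem 1.** *Under Assumption 1, let $X_0=x$ and $y_0>0$. Then*
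$$\sup_{|y|\le y_0}|\lambda_T(y)/L_T-1|\to0\quad a.s.\tag{1}$$
*Let $R$ be the process $(-y_0)\vee Y\wedge y_0$ run on the clock of its quadratic variation. There is a nondecreasing Lipschitz process $\Lambda$, independent of $R$, such that $\Lambda_T/L_T\to1$ a.s.*

Under $P_x$, the process $\tau$ is a driftless subordinator. Let $\Pi$ be its Lévy measure, and set
$$\overline\Pi(t)=\Pi((t,\infty)),\qquad \frac1{H(T)}=\int\Big(1\wedge\frac tT\Big)\Pi(dt),\qquad V(T)=\int\Big(1\wedge\frac tT\Big)^2\Pi(dt).$$

**Theorem 2.** *Under Assumption 1, let $X_0=x$.*

i. *$H\le h\le H(1+HV)\le2H$.*

ii. *$P(L_T\le l)\le P(\tau_l\ge T)\le2l/h(T)$. If $0<\varepsilon<1$ and $l\le(1-\varepsilon)h(T)$, then also $P(\tau_l\ge T)\le\varepsilon^{-4}lV(T)$.*

iii. *$r/2\le h(U(r))\le8r$ for all $r>0$.*

iv. *$\overline\Pi\big(r[M(r')-M(r)]/2\big)\ge1/(16r')$ for $0<r<r'$.*

v. *If $r_n\to\infty$ and $M(Ar_n)/M(r_n/A)\to1$ for every $A>1$, then $L_{tU(r_n)}/r_n\to t$ in $\mathcal L^1$ for every $t>0$.*

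These are estimates of a classical type; compare Erickson [5] and Lorden [12] for (i), and Kotani and Watanabe [11] for (iii). The function $h$ is continuous and increases to infinity. Part (i) and the Markov property give, respectively,
$$h(At)\le2Ah(t)\quad(A\ge1),\qquad h(t+1)\le h(t)+h(1).\tag{2}$$

We turn to the estimators.

**Assumption 2.** *The kernel $K$ is nonnegative and Lipschitz, has compact support, and integrates to one.*

Write $K_j(u)=u^jK(u)$. For any function $\psi$, write $\psi_g(z)=\psi((z-x)/g)$. For $0\le i,j\le p$ define
$$(\mathbf S_T)_{ij}=\frac1g\int_0^T(K_{i+j})_g(X_t)dt,\qquad(\mathbf u_T)_j=\frac1g\int_0^T(K_j)_g(X_t)dX_t .$$
Fix $\nu\in\{0,\dots,p\}$. The local polynomial estimator of $\mu^{(\nu)}(x)$ has error
$$e_T=\nu!\,g^{-\nu}(\mathbf S_T^{-1}\mathbf u_T)_\nu-\mu^{(\nu)}(x).$$
For Lipschitz $\psi$ with compact support, the Itô–Tanaka formula gives
$$\int_0^T\psi_g(X_t)dX_t=\int_{X_0}^{X_T}\psi_g(z)dz-\frac12\int\psi'(u)\,\sigma^2(x+gu)\,\overline L_X(T,x+gu)\,du.\tag{3}$$
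We use this version, which is continuous in $(T,g)$, so a random bandwidth $g=g_T$ can be substituted.

**Assumption 3.** *$g_T/\bar g_T\to1$ a.s., where $\bar g_T$ follows one of two rules:*

(L) *$\bar g_T=L_T^{-\gamma}$, with $\frac1{2p+3}\le\gamma<\frac1{2\nu+1}$;*

(D) *$\bar g_T=h(T)^{-\gamma}$, with $\frac1{2p+3}<\gamma<\frac1{2\nu+1}$.*

A constant factor in the bandwidth can be absorbed by rescaling $K$. Set
$$\beta=1-(2\nu+1)\gamma,\qquad \kappa=\begin{cases}1/\beta&\text{under (L)},\\1&\text{under (D)}.\end{cases}$$
Finally, let $\mathbf S=(\int K_{i+j})_{0\le i,j\le p}$, which is positive definite, and put
$$K^*=\nu!\sum_{j=0}^p(\mathbf S^{-1})_{\nu j}K_j,\qquad\omega=\sigma(x)\|K^*\|_2 .$$

## 3 Results: the recurrent case.

A *rate* is a deterministic function $a$ that is positive and nondecreasing for large $T$. Define
$$\Gamma(a)=\limsup_{T\to\infty}a(T)|e_T| .$$
The rate is *exact* if $0<\Gamma(a)<\infty$ a.s. We first compute $\Gamma$ for every rate.

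**Theorem 3.** *Under Assumptions 1–3, for every rate $a$, almost surely,*
$$\Gamma(a)=\inf\left\{c>0:\int^\infty\exp\Big(-\frac{c^2\,\bar g_T^{\,2\nu+1}L_T}{2\omega^2a(T)^2}\Big)\,d\log\frac{L_T}{\bar g_T}<\infty\right\},\tag{4}$$
*with $\inf\emptyset=\infty$. This quantity is a.s. equal to a constant that does not depend on the initial law.*

The right side of (4) still involves the path. The next two theorems remove it.

**Theorem 4.** *Under Assumptions 1–3, an exact rate exists if and only if $M$ does not have positive increase. More precisely, let*
$$\mathcal I(a)=\int^\infty\Big(\frac{a(T)^2}{h(T)^\beta}\Big)^{\kappa}\frac{dh(T)}{h(T)} .$$

i. *If $\mathcal I(a)<\infty$, then $\Gamma(a)=0$.*

ii. *If $M$ has positive increase and $\mathcal I(a)=\infty$, then $\Gamma(a)=\infty$.*

iii. *If $M$ does not have positive increase, then some rate has $\Gamma(a)=1$.*

For Brownian motion, for instance, the rate $T^{\beta/4}(\log T)^{-c}$ gives $\Gamma=0$ if $c>1/(2\kappa)$, and $\Gamma=\infty$ otherwise.

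The rate constructed for (iii) is a step function. The natural candidate is the iterated logarithm normalization with local time replaced by its mean, and it requires more of the diffusion.

**Theorem 5.** *(Deterministic law of the iterated logarithm) Under Assumptions 1–3, almost surely,*
$$\limsup_{T\to\infty}\sqrt{\frac{h(T)^\beta}{2\log\log h(T)}}\;|e_T|=\begin{cases}\omega&\text{if }\ \sum_{k\ge2}\theta_k(\log k)^{-\kappa}<\infty,\\[2pt] \infty&\text{otherwise.}\end{cases}$$

The form of the series can be understood informally. Around the time when $h(T)=2^k$, Gaussian fluctuations can enlarge the error by a factor of order $\sqrt{\log k}$. A long excursion that leaves $L_T$ at a fraction $u$ of its mean enlarges it by $u^{-1/(2\kappa)}$. In regular cases such an excursion has probability of order $u\theta_k$. The two effects are equal when $u=(\log k)^{-\kappa}$.

Now let $X$ be observed at the times $i\Delta_n$, $0\le i\le n$, where $\Delta_n=T_n/n$. Replacing the integrals in $\mathbf S_{T_n}$ and $\mathbf u_{T_n}$ by left-endpoint sums gives the estimator of [14]. Denote its error by $\hat e_n$.

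**Theorem 6.** *Under Assumptions 1–3, let $T_n=n^\alpha$ with $0<\alpha<1/(3+2\gamma)$, and use a bandwidth $g_n$ with $g_n/\bar g_{T_n}\to1$ a.s. Then, for every rate $a$,*
$$\limsup_{n\to\infty}a(T_n)|\hat e_n|=\Gamma(a)\quad a.s.$$
*Under (L) one may take $g_n=\hat L_n^{-\gamma}$, where*
$$\hat L_n=\Delta_n\log T_n\sum_{i<n}K\big((X_{i\Delta_n}-x)\log T_n\big).$$

## 4 The positive recurrent case and its boundary.

Positive recurrence suffices in Theorem 5, with no further condition on return times.

**Corollary 1.** *Under Assumptions 1–3, if $X$ is positive recurrent with invariant density $f$, then*
$$\limsup_{T\to\infty}\sqrt{\frac{Tg_T^{2\nu+1}}{2\log\log T}}\,|e_T|=\frac{\omega}{\sqrt{f(x)}}\quad a.s.$$

In the regularly varying setting of [14], existence depends only on the index.

**Corollary 2.** *Under Assumptions 1–3, if $h$ is regularly varying with index $\delta\in[0,1]$, then an exact rate exists if and only if $\delta=1$.*

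Theorem 2 of [14] asserts that $\delta<1$ under null recurrence. Parts (ii) and (iii) below show that $\delta=1$ also occurs.

**Corollary 3.** *Let $I=\mathbb R$ and $\sigma=1$, and let Assumptions 2–3 hold.*

i. *Let $\mu(z)=-bz/(2(1+z^2))$. There is no exact rate if $|b|<1$. The upper limit in Theorem 5 is $\omega$ if $b>1$.*

ii. *If $b=1$, the process is null recurrent, $h(T)\sim T/(\sqrt{1+x^2}\log T)$, and $L_T/h(T)\to1$ in probability. Nevertheless, almost surely,*
$$\limsup_{T\to\infty}\frac{(T/\log T)^{\beta/2}}{\sqrt{2\log\log T}}\,|e_T|=\begin{cases}\omega(1+x^2)^{\beta/4}&\text{under (L)},\\ \infty&\text{under (D)}.\end{cases}$$

iii. *Let $\mu=m'/(2m)$, where $m$ is smooth and positive and $m(z)\sim c/(|z|\log|z|)$ as $|z|\to\infty$, with $c>0$. The process is null recurrent, and the upper limit in Theorem 5 is $\omega$ under both rules.*

The occupation density $\overline L_X(T,\cdot)/T$ vanishes in the limit under null recurrence, but ratios of its values still estimate $m$. Our criteria describe their convergence as well.

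**Theorem 7.** *Under Assumption 1, fix $z\in I$ with $z\ne x$. Theorems 3–5 hold for*
$$e_T=\frac{\overline L_X(T,z)}{\overline L_X(T,x)}-m(z),$$
*with $\bar g\equiv1$, $\beta=\kappa=1$ and $\omega=2m(z)\sqrt{|s(z)|}$.*

## 5 Proofs.

We use the following facts from Revuz and Yor [15].

* *Ray–Knight theorem.* Under $P_x$, the processes $y\mapsto\lambda_{\tau_l}(\pm y)$, $y\ge0$, are squared Bessel processes of dimension zero started at $l$. They are martingales with variance $4ly$.
* *Knight's theorem.* Continuous local martingales started at zero with vanishing mutual brackets have independent Dambis–Dubins–Schwarz Brownian motions. If a bracket is bounded, its Brownian motion is continued independently on an enlarged space.
* *Exponential inequality.* For a continuous local martingale $N$ started at zero, $P(\sup|N|\ge u\sqrt v,\ \langle N\rangle_\infty\le v)\le2e^{-u^2/2}$.

The letter $C$ denotes a constant whose value may change.

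### 5.1 Proof of Theorem 1.

The Ray–Knight theorem and Doob's inequality give
$$P\Big(\sup_{|y|\le y_0}|\lambda_{\tau_l}(y)-l|>\varepsilon l\Big)\le\frac{8y_0}{\varepsilon^2l}.$$
Apply the Borel–Cantelli lemma along $l=(1+\varepsilon)^k$ and use monotonicity in time. This proves (1).

Consider the local martingales
$$\int1_{\{|Y|\le y_0\}}dY,\qquad\pm\int1_{\{\pm Y>y_0\}}dY .$$
Their brackets $A^0,A^\pm$ are unbounded, and their Brownian motions $W^0,W^\pm$ are independent by Knight's theorem. Tanaka's formula gives
$$(-y_0)\vee Y_T\wedge y_0=W^0_{A^0_T}+\tfrac12\lambda_T(-y_0)-\tfrac12\lambda_T(y_0),$$
$$(\pm Y_T-y_0)^+=W^\pm_{A^\pm_T}+\tfrac12\lambda_T(\pm y_0).$$
By uniqueness in the Skorokhod problem, $R$ is the reflection of $W^0$ in $[-y_0,y_0]$. For the same reason, with $R^\pm_u=W^\pm_u-\min_{v\le u}W^\pm_v$,
$$(\pm Y_T-y_0)^+=R^\pm_{A^\pm_T},\qquad\lambda_T(\pm y_0)=-2\min_{u\le A_T^\pm}W^\pm_u .$$

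Let $S^\pm(l)$ be the integral of $\rho(\pm(y_0+R^\pm_u))\,du$ up to the first time $W^\pm$ hits $-l/2$. The time that $\pm Y$ spends above $y_0$ before $T$ is the same integral taken up to $A^\pm_T$. It therefore lies between $S^\pm(l)$ and $S^\pm(l')$ whenever $l<\lambda_T(\pm y_0)<l'$. Put
$$S(l)=M(y_0)\,l+S^+(l)+S^-(l),\qquad\Lambda_T=\inf\{l:S(l)>T\}.$$
Then $\Lambda$ is independent of $R$ and has Lipschitz constant $1/M(y_0)$. By (1), for each $\varepsilon\in(0,1)$ and all large $T$,
$$S((1-\varepsilon)L_T)\le T\le S((1+\varepsilon)L_T).$$
Hence $\Lambda_T/L_T\to1$. ∎

### 5.2 Proof of Theorem 2.

(i) Let $\tau'$ be $\tau$ with each jump $t$ replaced by $t\wedge T$. Then $\tau'_l$ has mean $lT/H(T)$ and variance $lT^2V(T)$. Moreover, $\tau'_l\ge T$ if and only if $\tau_l\ge T$.

Lorden's inequality [12] bounds the expected overshoot of a random walk with nonnegative steps by the second moment of a step divided by its mean. Apply it, with Wald's identity, to the walk $(\tau'_{j\delta})_j$ and the level $T$. This gives $h\le H+H^2V+\delta$ for every $\delta>0$. Wald's identity and $\tau'_{L_T}\ge T$ give $h\ge H$. Finally, $HV\le1$ by definition.

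(ii) Markov's inequality gives $P(\tau_l\ge T)\le l/H\le2l/h$. If $HV>\varepsilon$, then $l/H\le lV/\varepsilon$. If $HV\le\varepsilon$ and $l\le(1-\varepsilon)h$, then $l\le(1-\varepsilon^2)H$ by (i). Chebyshev's inequality then gives the bound $lV/\varepsilon^4$.

(iii) Let $\mathbf n$ be the excursion measure of $Y$ at zero. For an excursion, let $y^*$ be its largest absolute value, $\lambda(y)$ its total local time at $y$, and $\zeta=\int\lambda(y)\rho(y)dy$ its duration. Thus $\Pi$ is the distribution of $\zeta$ under $\mathbf n$. The Brownian excursion formulas [15] are
$$\mathbf n(y^*>r)=1/r,\qquad\mathbf n(\lambda(y))=1,\qquad\mathbf n(\lambda(y)^2)=4|y|\qquad(y\ne0).\tag{5}$$
The time $\zeta_r$ spent in $[-r,r]$ therefore satisfies $\mathbf n(\zeta_r)=M(r)$ and $\mathbf n(\zeta_r^2)\le4rM(r)^2$. For $T=U(r)$,
$$\mathbf n(\zeta\wedge T)\le M(r)+T/r=2M(r).$$
Since $t\wedge2T\ge t-t^2/(8T)$, we also have
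$$\mathbf n(\zeta\wedge T)\ge\tfrac12\mathbf n(\zeta_r\wedge2T)\ge M(r)/4 .$$
Thus $r/2\le H(T)\le4r$, and (i) applies.

(iv) Let $\zeta'=\zeta_{r'}-\zeta_r$ and $d=M(r')-M(r)$. By (5),
$$\mathbf n(\zeta')=d,\qquad\mathbf n(\zeta'^2)\le4r'd^2,\qquad\mathbf n(\zeta'>0)\le1/r .$$
Hence $\mathbf n(\zeta';\zeta'>rd/2)\ge d/2$. The Cauchy–Schwarz inequality gives $\mathbf n(\zeta'>rd/2)\ge1/(16r')$.

(v) Let $l=tr_n$ and fix $A>1$. With probability at least $1-t/A$, no excursion before $\tau_l$ leaves $[-Ar_n,Ar_n]$. The Ray–Knight theorem gives
$$E\Big|\int_{|y|\le Ar_n}\lambda_{\tau_l}(y)\rho(y)dy-lM(r_n/A)\Big|\le2\sqrt{lr_n/A}\,M(r_n/A)+l\,[M(Ar_n)-M(r_n/A)].$$
The right side is $(2\sqrt{t/A}+o(1))U(r_n)$. Since $A$ is arbitrary, $\tau_{tr_n}/U(r_n)\to t$ in probability for every $t$. Inversion gives $L_{tU(r_n)}/r_n\to t$ in probability. Uniform integrability follows from $P(L_T>jl)\le P(\tau_l\le T)^j$, taken with $T=tU(r_n)$ and $l=2tr_n$. ∎

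### 5.3 Proof of Theorem 3.

Put
$$N^\psi(T,g)=\int_0^T\psi_g(X_t)\sigma(X_t)dB_t,\qquad Z^\psi(T,g)=\frac{N^\psi(T,g)}{\sqrt{gL_T}}.$$
We first study this field along deterministic sequences of local times and bandwidths.

**Lemma 1.** *Let $X_0=x$, let $\psi$ be Lipschitz with compact support, and let $1<q<\sqrt2$. Let $l_k\uparrow\infty$, $g_k\downarrow0$ and $u_k>0$ be deterministic, with $l_k/g_k=q^k$ for large $k$. Put*
$$Q_k=\{(T,g):\ L_T/l_k\text{ and }g/g_k\text{ lie in }(q^{-2},q^2)\}.$$
*The following hold a.s., with $C$ independent of $q$ and of the sequences.*

a. *If $\sum e^{-u_k^2/2}<\infty$, then*
$$\limsup_k u_k^{-1}\sup_{Q_k}|Z^\psi|\le\sigma(x)\|\psi\|_2+C\sqrt{q-1}.$$

b. *If $\sum e^{-u_k^2/2}=\infty$ and $\sum e^{-u_k^2}<\infty$, then*
$$\limsup_k u_k^{-1}\inf_{Q_k}Z^\psi\ge\sigma(x)\|\psi\|_2-C\sqrt{q-1}.$$

*Proof.* Suppose first that $\sum e^{-u_k^2/2}<\infty$. Let $\chi$ be bounded and measurable with compact support. The occupation formula and (1) give, as $T\to\infty$ and $g\to0$,
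$$\langle N^\chi(\cdot,g)\rangle_T=gL_T\big(\sigma^2(x)\|\chi\|_2^2+o(1)\big).$$
The exponential inequality and the Borel–Cantelli lemma then give, for $0\le d<d'$,
$$\limsup_k\ \sup_{\tau_{dl_k}\le T\le\tau_{d'l_k}}\frac{|N^\chi(T,g_k)-N^\chi(\tau_{dl_k},g_k)|}{u_k\sqrt{g_kl_k}}\le\sigma(x)\|\chi\|_2\sqrt{d'-d}.\tag{6}$$

To vary the bandwidth, take $\chi(u)=-u\psi'(u)$. By the stochastic Fubini theorem,
$$N^\psi(T,g)-N^\psi(T,g_k)=\int_{g_k}^gN^\chi(T,v)\,\frac{dv}v .\tag{7}$$
Let $\zeta_k$ be the first time $\sup_{|y|\le1}\lambda_T(y)$ reaches $3l_k$. By (1), $\zeta_k\ge\tau_{2l_k}$ eventually. For large $k$ and $v\in[g_k/2,2g_k]$, the bracket of $N^\chi(\cdot,v)$ at $\zeta_k$ is at most $Cg_kl_k$. Hence
$$\Xi_k(v)=\sup_{T\le\zeta_k}|N^\chi(T,v)|/\sqrt{g_kl_k}$$
satisfies $E\exp(\Xi_k(v)^2/C)\le2$. By Jensen's inequality, so does its average over $(q^{-2}g_k,q^2g_k)$ with respect to $dv/v$. That average is therefore eventually at most $Cu_k$. Consequently (7) is eventually bounded on $Q_k$ by $C(\log q)u_k\sqrt{g_kl_k}$.

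Write $Z_k=Z^\psi(\tau_{l_k},g_k)$. The last bound and (6) give
$$\limsup_k\frac{|Z_k|}{u_k}\le\sigma(x)\|\psi\|_2,\qquad\limsup_k\frac1{u_k}\sup_{Q_k}|Z^\psi-Z_k|\le C\sqrt{q-1}.\tag{8}$$
This proves (a).

Under the hypotheses of (b), $u_k\to\infty$, and (6) and (8) hold with $\sqrt2u_k$ in place of $u_k$. It suffices to prove $\limsup Z_k/u_k\ge\sigma(x)\|\psi\|_2$, and we may assume $\psi\not\equiv0$. For small $\varepsilon>0$ put $\psi^\varepsilon(u)=\psi(u)1_{\{\varepsilon<|u|\le1/\varepsilon\}}$ and
$$G_k(T)=\int_0^T1_{\{\tau_{\varepsilon l_k}<t\le\tau_{l_k}\}}\,\psi^\varepsilon_{g_k}(X_t)\sigma(X_t)dB_t .$$
By (6), $|Z_k-G_k(\infty)/\sqrt{g_kl_k}|\le C\sqrt\varepsilon\,u_k$ eventually. Also $\langle G_k\rangle_\infty/v_k\to1$, where
$$v_k=(1-\varepsilon)\sigma^2(x)\|\psi^\varepsilon\|_2^2\,g_kl_k .$$

Choose an integer $j$ with $q^j\ge\varepsilon^{-3}$. If $k'\ge k+j$, then $\varepsilon l_{k'}\ge l_k$ or $g_{k'}\le\varepsilon^2g_k$. The two integrands have disjoint supports, in time or in space, so $\langle G_k,G_{k'}\rangle=0$.

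Restrict $k$ to a residue class modulo $j$ on which $\sum e^{-u_k^2/2}=\infty$. By Knight's theorem, $G_k(\infty)=W^k(\langle G_k\rangle_\infty)$ for independent Brownian motions $W^k$. The events
$$\{W^k(t)\ge(1-\varepsilon)u_k\sqrt{v_k}\ \text{ whenever }|t/v_k-1|\le\varepsilon\}$$
are independent. Each has probability at least $c_\varepsilon P(B_{1-\varepsilon}\ge(1-\varepsilon)u_k+1)$ for some $c_\varepsilon>0$, and this exceeds $e^{-u_k^2/2}$ for large $k$. Infinitely many of them therefore occur. Letting $\varepsilon\downarrow0$ proves (b). ∎

*Expansion of the error.* Let $T_x$ be the hitting time of $x$. Apply Theorem 1, with $y_0=1$, to $X^\circ=X_{T_x+\cdot}$, whose local time at $x$ we denote by $L^\circ$. Since $\Lambda$ is Lipschitz and $L_T=L^\circ_{T-T_x}$,
$$L_T\sim\Lambda_T\sim L^\circ_T\quad a.s.\tag{9}$$
Also, (1) holds for $X$ itself.

At a time with $h(T)=2^k$, Markov's inequality and Theorem 2(ii) show that $L^\circ_T/2^k\in[k^{-2},k^2]$ with probability at least $1-3k^{-2}$. Hence $\log L_T/\log h(T)\to1$ a.s. Under either rule it follows that
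$$g_TL_T\to\infty,\qquad g_T^{2p+3}L_T=O(1)\quad a.s.$$

By (1), $\mathbf S_T=L_T(\mathbf S+o(1))$. Let $\boldsymbol\alpha=(g^j\mu^{(j)}(x)/j!)_{0\le j\le p}$. Taylor's formula gives
$$(\mathbf u_T-\mathbf S_T\boldsymbol\alpha)_j=g^{-1}N^{K_j}(T,g)+O(g^{p+1}L_T).$$
Therefore
$$\mathcal E_T:=\sqrt{g_T^{2\nu+1}L_T}\;e_T=Z^{K^*}(T,g_T)+o(1)\sum_{j=0}^p|Z^{K_j}(T,g_T)|+O(1).\tag{10}$$
By (3), $N^\psi(T_x,g)$ stays bounded as $g\to0$. So in (10) we may use the fields of $X^\circ$, evaluated at time $T-T_x$.

*The critical constant.* Define
$$w(T)=(2\omega^2a(T)^2)^\kappa\,h(T)^{1-\beta\kappa}.\tag{11}$$
Since $\beta\kappa\le1$, this function is nondecreasing for large $T$. Under both rules the integrand in (4) equals
$$F_T=\exp\{-c^2(L_T/w(T))^{1/\kappa}\}.$$

Let $\hat g$ be $\bar g$ with $\Lambda$ in place of $L$. Put
$$\varphi(T)=\log(\Lambda_T/\hat g_T),\qquad t(y)=\inf\{T:\varphi(T)>y\},\qquad\Theta_T=\Lambda_T/w(T).$$
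Let $c_*(\Lambda)$ be the infimum of the $c>0$ for which
$$\int^\infty\exp\{-c^2\Theta_{t(y)}^{1/\kappa}\}\,dy<\infty .$$
By a change of variables, the right side of (4) is $c_*(L)$. Monotonicity of $w$ and $\hat g$ gives
$$\Theta_{T'}\le e^{\varphi(T')-\varphi(T)}\Theta_T\qquad(T\le T').\tag{12}$$

Let $\tilde\Lambda\sim\Lambda$ be another continuous nondecreasing function, and mark its associated objects with a tilde. Then $\varphi(\tilde t(y+\varepsilon))=y+\varepsilon+o(1)$. By (12), $\tilde\Theta_{\tilde t(y+\varepsilon)}\le e^{2\varepsilon}\Theta_{t(y)}$ for large $y$. Since $\kappa\ge1$, it follows that $c_*(\Lambda)\le e^\varepsilon c_*(\tilde\Lambda)$. By symmetry the two constants are equal.

Thus (9) gives $c_*(L)=c_*(\Lambda)=c_*(L^\circ)$. The increments of the inverse local time of $X^\circ$ over successive unit intervals form i.i.d. path segments. Permuting finitely many of them leaves $L_T^\circ$ unchanged for large $T$. By the Hewitt–Savage law, the common value is a constant $c_*$, which does not depend on the initial law.

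*Conditioning on the clock.* Fix $q\in(1,\sqrt2)$ and $c>0$, and put
$$t_k=t(k\log q),\qquad l_k=\Lambda_{t_k},\qquad g_k=\hat g_{t_k},\qquad u_k=\sqrt2\,c\,\Theta_{t_k}^{1/(2\kappa)}.$$
By (12), $\sum e^{-u_k^2/2}$ converges if $c>qc_*$ and diverges if $c<c_*/q$.

For small $g$, the local time and the martingales $N^\psi(\cdot,g)$ of $X^\circ$ are a local time and stochastic integrals of $R$, all composed with the same continuous time change $A^0$. For large $k$, the values that $Z^\psi$ takes on a deterministic cell $Q_k$ are therefore determined by $R$. Since $R$ is independent of $\Lambda$, Lemma 1 applies to our sequences after conditioning on $\Lambda$.

For large $k$ and $T\in[t_{k-1},t_{k+1}]$, both $L_T/l_k$ and $g_T/g_k$ lie in $(q^{-2},q^2)$. Moreover,
$$a(T)|e_T|=(1+o(1))\frac{|\mathcal E_T|}{\sqrt2\,\omega\,\Theta_T^{1/(2\kappa)}}.$$
If $c>qc_*$, use (12) on $[t_{k-1},t_k]$, together with (10) and Lemma 1(a). This gives
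$$\Gamma(a)\le qc\,(1+C\sqrt{q-1}).$$

If $c<c_*/q$, put $p_k=e^{-u_k^2/2}$ and define $u_k'\ge u_k$ by
$$e^{-u_k'^2/2}=\frac{p_k}{1+\sum_{j\le k}p_j}.$$
By the Abel–Dini theorem, $\sum e^{-u_k'^2/2}=\infty$ and $\sum e^{-u_k'^2}<\infty$. Lemma 1(a), applied with $\sqrt2u_k'$, shows that the last two terms of (10) are $o(u_k')$ on $[t_k,t_{k+1}]$. For $q$ close to one, Lemma 1(b) and (12) now give
$$\limsup_k\ \inf_{t_k\le T\le t_{k+1}}a(T)|e_T|\ge\frac cq\,(1-C\sqrt{q-1}).\tag{13}$$
Letting $q\downarrow1$ in both bounds proves $\Gamma(a)=c_*$. ∎

### 5.4 Proof of Theorem 4.

By Theorem 3 we may take $X_0=x$. Keep $w$ and $F$ as above, but set both equal to zero before some large $T_0$. Write $w^\leftarrow(u)=\inf\{T:w(T)>u\}$. The measure in (4) satisfies
$$\frac{dL}L\le d\log\frac L{\bar g}\le2\Big(\frac{dL}L+\frac{dh}h\Big).\tag{14}$$

**Lemma 2.** *Fix $c>0$.*

a. *If $\int w\,d\Pi=\infty$, then $\int^\infty F\,dL/L=\infty$ a.s.*

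b. *Let $\ell$ be continuous and nondecreasing, or identically infinite. Let $D$ be nonincreasing, with $D(\infty)=0$, and suppose that $P(\tau_l\ge T)\le lD(T)$ for $l\le\ell(T)$. If*
$$\int_0^\infty D(w^\leftarrow(u))\,du+\int wD\,\frac{dh}h<\infty,$$
*then $\int F\,1_{\{L<\ell\}}(dL/L+dh/h)<\infty$ a.s.*

*Proof.* (a) The jumps of $\tau$ form a Poisson process with intensity $dl\,\Pi(dt)$. The set $\{(l,t):l<w(t)\}$ has infinite mass, while its part over any bounded range of $l$ has finite mass. Hence $w(\tau_l)>l$ for arbitrarily large $l$. For such $l$ and all $l'\in[l,2l]$ we have $l'/w(\tau_{l'})\le2$. Each such interval contributes at least a fixed positive amount to the integral.

(b) Let $\xi=(\mathbf e/c^2)^\kappa$, where $\mathbf e$ is an independent standard exponential variable. Then $F_T=P(L_T<\xi w(T)\mid X)$.

Condition on $\xi$. The event $\{L_T<\xi w(T)\wedge\ell(T)\}$ has probability at most $\xi w(T)D(T)$. So the expected integral against $dh/h$ is at most $E\xi\int wD\,dh/h$.

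The event $\{l<\xi w(\tau_l)\wedge\ell(\tau_l)\}$ implies $\tau_l\ge T^*:=w^\leftarrow(l/\xi)\vee\ell^\leftarrow(l)$. If $T^*$ is finite, then $l\le\ell(T^*)$. The conditional probability of the event is thus at most $lD(w^\leftarrow(l/\xi))$. So the expected integral against $dL/L$ is at most $E\xi\int_0^\infty D(w^\leftarrow(u))du$. ∎

(i) By Fubini's theorem,
$$\int_0^\infty\frac{du}{h(w^\leftarrow(u))}=\int w\,\frac{dh}{h^2}.\tag{15}$$
By (11), this is finite exactly when $\mathcal I(a)$ is. Apply Lemma 2(b) with $\ell=\infty$ and $D=2/h$, as Theorem 2(ii) permits. By (14), the integral in (4) converges for every $c>0$.

(ii) By iterating the definition of positive increase, choose $A$ with $M(Ar)\ge3M(r)$ for large $r$. Theorem 2(iii) and (iv) give
$$\overline\Pi(U(r))\ge\frac1{16Ar}\ge\frac1{32A\,h(U(r))}.$$
Thus $\overline\Pi\ge1/(32Ah)$ on $[T_0,\infty)$ if $T_0$ is large. By (15),
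$$\int w\,d\Pi\ge\int_0^\infty\overline\Pi(w^\leftarrow(u))\,du=\infty .$$
Lemma 2(a) gives $\Gamma(a)=\infty$.

(iii) Since $M$ does not have positive increase, there are $r_n'\to\infty$ with $M(n^2r_n')/M(r_n')\to1$. The sequence $r_n=nr_n'$ satisfies the hypothesis of Theorem 2(v).

Fix $\eta\in(1-\beta\kappa,1)$. We claim that for every $\varepsilon\in(0,1)$ there are arbitrarily large $T$ such that, with probability at least $1-\varepsilon$,
$$L_T\le(1+\varepsilon)h(T),\qquad L_t\ge(1-\varepsilon)h(T)\Big(\frac{h(t)}{h(T)}\Big)^\eta\quad\text{for all }t\ge T.\tag{16}$$
Take $T=U(r_n)$, and choose $t_j$ with $h(t_j)=2^jh(T)$. By Theorem 2(ii),
$$P\big(L_{t_j}\le2^{(j+1)\eta}h(T)\big)\le4\cdot2^{-j(1-\eta)}.$$
Choose $j_0$ so that these bounds sum to less than $\varepsilon/2$ over $j\ge j_0$. This covers all $t\ge t_{j_0}$. By Theorem 2(v), $t_{j_0}\le2^{j_0+1}T$ for large $n$. By the same result and monotonicity, $L_t/h(t)\to1$ in probability, uniformly on $[T,2^{j_0+1}T]$. The claim follows.

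For $n\ge2$ choose $T_n$ as in the claim, with $\varepsilon=n^{-2}$, and write $h_n=h(T_n)$. We can arrange that $h_{n+1}\ge2h_n$ and that $h_n^\beta/\log n$ increases. Almost surely, (16) holds for all large $n$. Define
$$a(T)^2=\frac{h_n^\beta}{2\omega^2\log n},\qquad T_n\le T<T_{n+1}.$$

On this interval put $y=h(T)/h_n$ and $z=L_T/((1-n^{-2})h_n)$. Then $w=h_ny^{1-\beta\kappa}(\log n)^{-\kappa}$ and $z\ge y^\eta\ge1$. With $d=(\eta-1+\beta\kappa)/\kappa>0$, we get
$$F_T\le\exp\{-c_n(y\vee z)^d\},\qquad c_n=c^2(1-n^{-2})^{1/\kappa}\log n .$$
By (14), for large $n$ the interval contributes at most
$$4\int_1^\infty e^{-c_nv^d}\,\frac{dv}v\le Ce^{-c_n}$$
to the integral in (4). This is summable if $c>1$.

If $c<1$, choose $\varepsilon\in(0,1/2)$ with $c^2(1+\varepsilon)<1$. Since $L_{T_n}\sim h_n$, the intervals $[L_{T_n},(1+\varepsilon)L_{T_n}]$ are eventually disjoint. For $l$ in the $n$th interval, $w(\tau_l)\ge h_n(\log n)^{-\kappa}$, so $F_{\tau_l}\ge1/n$ for large $n$. The integral in (4) diverges. Hence $\Gamma(a)=1$. ∎

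### 5.5 Proof of Theorem 5.

Take $X_0=x$ and $a^2=h^\beta/(2\omega^2\log\log h)$. Then
$$w=\Phi(h)\,1_{[T_0,\infty)},\qquad\Phi(u)=\frac u{(\log\log u)^\kappa}.$$
Choose $T_0$ so that $u\Phi'(u)\ge\Phi(u)/2>0$ for $u\ge h(T_0)$. Together with (2), this gives
$$w\,\frac{dh}h\le2\,dw,\qquad w(At)\le2Aw(t)\quad(A\ge1,\ t\ge T_0).\tag{17}$$
If $\int w\,d\Pi=\infty$, Lemma 2(a) gives $\Gamma(a)=\infty$. We show that $\Gamma(a)=1$ otherwise, and then identify this integral with the series.

*Lower bound.* Let $c<1$ and $\varepsilon=1-c^2$. Apply Markov's inequality to $L_T$ at a time with $h(T)=(1-\varepsilon)l$. It shows that the event $\{h(\tau_l)\ge(1-\varepsilon)l\}$ has probability at least $\varepsilon$. On this event, $F_{\tau_l}\ge1/\log l$ for large $l$. The variables
$$\int_{j\le\log\log l<j+1}1_{\{h(\tau_l)\ge(1-\varepsilon)l\}}\frac{dl}{l\log l}$$
lie in $[0,1]$ and have mean at least $\varepsilon$. By bounded convergence they cannot tend to zero a.s., so their sum diverges with positive probability. Since $\Gamma(a)$ is constant, $\Gamma(a)\ge c$. Hence $\Gamma(a)\ge1$.

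*Upper bound.* Suppose that $\int w\,d\Pi<\infty$. For $t\ge T_0$, (17) gives
$$\int\Big(1\wedge\frac tT\Big)^2dw(T)\le w(t)+\sum_{i\ge0}4^{-i}w(2^{i+1}t)\le9w(t).$$
For $t<T_0$ the same integral is at most $Ct^2$. Integrating against $\Pi$ gives
$$\int_0^\infty V(w^\leftarrow(u))\,du=\int V\,dw<\infty .$$

Let $c>1$, and choose $\varepsilon$ with $c':=c^2(1-\varepsilon)^{1/\kappa}>1$. By Theorem 2(ii) and (17), Lemma 2(b) applies with $\ell=(1-\varepsilon)h$ and $D=\varepsilon^{-4}V$. So the part of the integral in (4) where $L_T<(1-\varepsilon)h(T)$ is finite.

On the remaining set, for large $T$, monotonicity of $\Phi$ gives
$$L_T/w(T)\ge(1-\varepsilon)\max\{\log\log h(T),\log\log L_T\}^\kappa .$$
There $F_T\le(\log h(T))^{-c'}\wedge(\log L_T)^{-c'}$, which is integrable at infinity against both measures in (14). Hence $\Gamma(a)\le1$.

*Divergence of the series implies $\int w\,d\Pi=\infty$.* Put $t_k=\theta_kU(2^k)/4$. Theorem 2(iv) gives $\overline\Pi(t_k)\ge2^{-k-4}$. Thus the decreasing rearrangement of $w$ under $\Pi$ is at least $w(t_k)$ on $(2^{-k-5},2^{-k-4})$, and
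$$\int w\,d\Pi\ge\sum_k2^{-k-5}w(t_k).$$
By (2) and Theorem 2(iii), $h(t_k)\ge\theta_k2^{k-4}$. For large $k$ with $\theta_k\ge2^{-k/2}$, it follows that
$$w(t_k)\ge\theta_k2^{k-4}(\log k)^{-\kappa}.$$
The other indices contribute a finite amount to the series, so the implication follows.

*Convergence of the series implies $\int w\,d\Pi<\infty$.* Put $\theta_0=1$, and for $j\ge1$ let
$$\mathcal B_j=\{2^{j-1}<y^*\le2^j\},\qquad r_j=2\sum_{i=0}^j2^{(i+j)/2}\theta_i\ge2^{j/2}.$$
By (5), $\mathbf n(\mathcal B_j)=2^{-j}$. The Cauchy–Schwarz inequality gives $\mathbf n(\lambda(y);\mathcal B_j)\le2\cdot2^{(i-j)/2}$ for $|y|\le2^i$. The $i$th dyadic shell, taken to be $[-1,1]$ when $i=0$, has speed mass $\theta_iM(2^i)$. Therefore
$$\mathbf n(\zeta;\mathcal B_j)\le2^{-j}r_jM(2^j).$$

The sum of $\theta_i$ over the indices $i\le j$ with $2^i>r_j$ is at most $r_j^{-1}\sum_{i\le j}2^i\theta_i\le1/2$. These shells thus carry at most half of the mass $M(2^j)$. Hence $M(r_j)\ge M(2^j)/2$, and
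$$\mathbf n(\zeta;\mathcal B_j)\le2^{1-j}U(r_j).$$

For large $j$, (17) gives $w(\zeta)\le w(U(r_j))(1+2\zeta/U(r_j))$. Using Theorem 2(iii),
$$\mathbf n(w(\zeta);\mathcal B_j)\le5\cdot2^{-j}\Phi(8r_j)\le\frac C{(\log j)^\kappa}\sum_{i=0}^j2^{(i-j)/2}\theta_i .$$
The sum over large $j$ is at most $C+C\sum_{i\ge2}\theta_i(\log i)^{-\kappa}$. The remaining excursions have $y^*\le r$ for a fixed $r$. They contribute at most $CM(r)$, because $w(t)\le Ct$. ∎

### 5.6 Proof of Theorem 6.

Choose $d>0$ with $[x-2d,x+2d]\subset I$. Let $\Psi$ be a nondecreasing $\mathcal C^2$ function that equals the identity on this interval, and whose derivative has compact support in $I$. Then $\tilde X=\Psi(X)$ is an Itô process with bounded coefficients.

Let $\psi$ be one of $K_0,\dots,K_{2p}$. Choose $g^*$ so that $\psi_g$ vanishes outside $[x-d,x+d]$ for $g\le g^*$. For such $g$ we have $\psi_g(\tilde X)=\psi_g(X)$. Put $g_*=T_n^{-\gamma}/\log T_n$. Since $L_T=O(T)$ and $h(T)=O(T)$, the bandwidth $g_n$ eventually lies in $[g_*,g^*]$.

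Let $[t]$ be the last sampling time not exceeding $t$, and define
$$\mathcal R_n(g)=\int_0^{T_n}\big(\psi_g(\tilde X_{[t]})-\psi_g(\tilde X_t)\big)d\tilde X_t .$$
For $g\in[g_*,g^*]$, the function $\psi_g(z)$ has Lipschitz constant $C/g_*$ in both $z$ and $g$. The Burkholder–Davis–Gundy inequality gives, for every $j\ge2$ and $\varepsilon\in(0,1)$,
$$\|\mathcal R_n(g^*)\|_j\le CT_n\Delta_n^{1/2},$$
$$\|\mathcal R_n(g)-\mathcal R_n(g')\|_j\le\frac{CT_n}{g_*}\big(\Delta_n^{1/2}\wedge|g-g'|\big)\le\frac{CT_n}{g_*}\Delta_n^{(1-\varepsilon)/2}|g-g'|^\varepsilon .$$
For $j>1/\varepsilon$, Kolmogorov's continuity theorem yields
$$\Big\|\sup_{g_*\le g\le g^*}|\mathcal R_n(g)|\Big\|_j\le CT_n\Delta_n^{(1-\varepsilon)/2}/g_* .$$
Since $\alpha(3+2\gamma)<1$, the right side decays as a power of $n$ when $\varepsilon$ is small. Taking $j$ large, we find that the supremum is $O(n^{-\delta})$ a.s. for some $\delta>0$. The same argument applies with $dt$ in place of $d\tilde X_t$.

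The probability that some sampled increment of $\tilde X$ has size at least $d$ is $O(n\Delta_n^{j/2})$ for every $j$, so eventually there is no such increment. Then $\psi_g(X_{i\Delta_n})\ne0$ implies that the $i$th increments of $X$ and $\tilde X$ agree. Also $\int\psi_g(X)d\tilde X=\int\psi_g(X)dX$.

The discrete and continuous versions of $\mathbf S_{T_n}$ and $\mathbf u_{T_n}$ therefore differ by $O(n^{-\delta}/g)$, uniformly on $[g_*,g^*]$. Since $g_nL_{T_n}\to\infty$, expansion (10) holds for $\hat e_n$.

The upper bound in section 5.3 now applies unchanged. For the lower bound, the Lipschitz property of $\Lambda$ and (2) give $\varphi(T+1)-\varphi(T)\to0$. So each interval $[t_k,t_{k+1}]$ in (13) eventually has length greater than one and contains some $T_n$. The lower bound therefore applies as well.

Finally, taking $\psi=K$ and $g=1/\log T_n$, and using (1), gives $\hat L_n/L_{T_n}\to1$ a.s. ∎

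### 5.7 Proof of Corollaries 1–3.

If $M$ is slowly varying, Theorem 2(v) applies to every sequence $r_n\to\infty$. Hence
$$h(U(r))\sim r,\qquad L_T/h(T)\to1\ \text{ in probability}.\tag{18}$$

In Corollary 1, $M$ increases to $1/f(x)$. Thus $\sum\theta_k<\infty$ and $h(T)\sim f(x)T$. The ergodic theorem and (1) give $L_T\sim f(x)T$ a.s. So $h(T)^\beta\sim f(x)Tg_T^{2\nu+1}$ under both rules, and Theorem 5 applies.

For Corollary 2, Theorem 2(iii) shows that $M(r)$ lies between $T/(2h(T))$ and $8T/h(T)$ at $T=U(r)$. Since $U(Ar)\ge AU(r)$, (2) gives
$$\liminf_{r\to\infty}M(Ar)/M(r)\ge A^{1-\delta}/32 .$$
So $\delta<1$ implies positive increase. Conversely, positive increase gives $M(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$. Then $h(T)\le8T^{1/(1+\varepsilon)}$ for large $T$, so $\delta<1$. Now apply Theorem 4.

In Corollary 3(i) and (ii), $m(z)=((1+x^2)/(1+z^2))^{b/2}$ and $s'=1/m$. If $b>1$, then $M$ is bounded. If $|b|<1$, it is regularly varying with the positive index $(1-b)/(1+b)$. If $b=1$, then
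$$M(r)\sim\sqrt{1+x^2}\,\log r,\qquad\theta_k\sim1/k .$$
The series $\sum k^{-1}(\log k)^{-\kappa}$ converges exactly when $\kappa>1$. Part (ii) follows from (18) and Theorem 5.

In part (iii), $s(I)=\mathbb R$, the function $M$ is asymptotic to a multiple of $\log\log r$, and $\theta_k\sim1/(k\log k)$. The series converges for every $\kappa\ge1$. ∎

### 5.8 Proof of Theorem 7.

By symmetry, assume that $y=s(z)>0$. Put $N_T=\int_0^T1_{\{0<Y_t\le y\}}dY_t$. Tanaka's formula and (1) give
$$\lambda_T(y)-\lambda_T(0)=2N_T+O(1),\qquad\langle N\rangle_T\sim yL_T .$$
Hence (10) is replaced by
$$\sqrt{L_T}\,e_T=2m(z)\,N_T/\sqrt{L_T}+o(1).$$

Lemma 1 holds for $N_T/\sqrt{L_T}$, with $l_k=q^k$, no bandwidth variable, and $\sqrt y$ in place of $\sigma(x)\|\psi\|_2$. Indeed, (6) follows from the bracket asymptotics, and (7) is not needed. In part (b), take $G_k$ to be the increment of $N$ over $(\tau_{\varepsilon l_k},\tau_{l_k}]$. These time intervals are already disjoint along a residue class.

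Apply Theorem 1 with $y_0>y$, so that $N$ after $T_x$ is a time-changed stochastic integral of $R$. The rest of section 5.3 then proves (4) with $\bar g\equiv1$. Sections 5.4 and 5.5 use only (4), (11), (14) and the inequalities $\beta>0$, $\kappa\ge1$, $\beta\kappa\le1$. All of these hold with $\beta=\kappa=1$. ∎

## References

[1] J. Aaronson. On the ergodic theory of non-integrable functions and infinite measure spaces. *Israel J. Math.*, 27:163–173, 1977.

[2] F.M. Bandi and P.C.B. Phillips. Fully nonparametric estimation of scalar diffusion models. *Econometrica*, 71:241–283, 2003.

[3] N.H. Bingham, C.M. Goldie, and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[4] X. Chen. How often does a Harris recurrent Markov chain recur? *Ann. Probab.*, 27:1324–1346, 1999.

[5] K.B. Erickson. The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.*, 185:371–381, 1973.

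[6] W. Feller. A limit theorem for random variables with infinite moments. *Amer. J. Math.*, 68:257–262, 1946.

[7] B.E. Fristedt. Sample function behavior of increasing processes with stationary, independent increments. *Pacific J. Math.*, 21:21–33, 1967.

[8] W. Härdle. A law of the iterated logarithm for nonparametric regression function estimators. *Ann. Statist.*, 12:624–635, 1984.

[9] H. Kesten. Sums of independent random variables—without moment conditions. *Ann. Math. Statist.*, 43:701–732, 1972.

[10] M.J. Klass and H. Teicher. Iterated logarithm laws for asymmetric random variables barely with or without finite mean. *Ann. Probab.*, 5:861–874, 1977.

[11] S. Kotani and S. Watanabe. Krein's spectral theory of strings and generalized diffusion processes. In *Functional Analysis in Markov Processes*, Lecture Notes in Math. 923, pages 235–259. Springer-Verlag, 1982.

[12] G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 41:520–527, 1970.

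[13] D. Loukianova and O. Loukianov. Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions. *Ann. Inst. H. Poincaré Probab. Statist.*, 44:771–786, 2008.

[14] G. Moloche. Local nonparametric estimation of scalar diffusions. Unpublished, M.I.T., 2001.

[15] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer-Verlag, third edition, 1999.

[16] A. Touati. Loi fonctionnelle du logarithme itéré pour les processus de Markov récurrents. *Ann. Probab.*, 18:140–159, 1990.
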